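# Optimal Constrained Pruning of Decision Trees in Time Near-Linear in the Sum of Subadditive Integer Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali, Hobeika, and Jeenanunta (2009) showed that a decision tree with $n+1$ nodes and $m$ terminal nodes can be optimally pruned, under a constraint on the number of leaves, in $O(mn)$ time. We give a deterministic algorithm that finds the optimal values for all leaf counts in $O(S\log^4 S)$ time, where $S$ is $n$ plus the sum of the node penalties. This bound holds for trees of any shape, provided that the penalties are nonnegative integers and that no split increases the total penalty. Splits that do increase it contribute an explicit further term to $S$. For the number of misclassified training observations, the running time is within polylogarithmic factors of the time needed to read the tree and pass the data through it. With $d$ observations, $\Theta(d)$ terminal nodes, and polylogarithmic average path length, this is near-linear in $d$, whereas the best bound available from earlier work is about $d^{3/2}$. For subadditive integer penalties, we also treat one arbitrary integer inequality side-constraint, and we prove that the dependence on $S$ can be polynomially improved if and only if the Fourier-transform bound for $(\min,+)$-convolution of bounded integers can be. The bounds are pseudopolynomial and do not apply to arbitrary real penalties.

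*Key words:* decision trees; optimal pruning; tree sparsity; analysis of algorithms; $(\min,+)$-convolution

## 1. Introduction and Motivation

A decision tree is usually grown until it overfits its training data and is then pruned. Each node $h$ carries a penalty $f(h)$, which is paid if $h$ becomes a leaf. The basic constrained problem is to minimize the total penalty subject to a limit on the number of leaves. The cost-complexity pruning (CCP) method of Breiman et al. (1984) solves the Lagrangian relaxation of this problem. It finds the vertices of the convex envelope of the trade-off curve (see also Chou et al. 1989), but it skips the leaf counts between them.

Bohanec and Bratko (1994), Almuallim (1996), and Li et al. (2001) recover the missing leaf counts by dynamic programming. Sherali et al. (2009) formulate pruning as a totally unimodular 0–1 program. Their main result (Proposition 4 of that paper) solves the program with an upper bound, a lower bound, or an equality on the number of leaves in $O(mn)$ time. All these methods take quadratic time in the worst case. Harviainen et al. (2025) obtain bounds that are linear in the size of the tree when few nodes are removed or few errors are allowed.

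Subquadratic bounds come from the literature on the equivalent *tree sparsity* problem. Backurs et al. (2017) and Cygan et al. (2019) showed that this problem is equivalent to $(\min,+)$-convolution. Alman and Vassilevska Williams (2026) gave the first truly subquadratic algorithms for both problems, and Zhou (2026) reports a deterministic convolution exponent of $1.8340$, due to Liu. When $f$ counts errors on $d$ training observations, the sequences to be convolved are monotone and bounded by $d$. The algorithms of Chi et al. (2022) and Bringmann et al. (2024) then give randomized time $\widetilde O(n\sqrt d)$, where $\widetilde O$ suppresses polylogarithmic factors. Jin et al. (2026) derandomize these algorithms at a subpolynomial cost.

Two further results are close to our approach. Bringmann and Cassis (2023), building on Bateni et al. (2018), convolve integer sequences of length $n$ in $\widetilde O(n\Delta)$ time if both lie within $\Delta\ge1$ of convex functions. Linhares and Swamy (2017) round the linear relaxation of a tree knapsack problem while losing only one chain of nodes. Suppose that the tree has height $H$ and that each split lowers the penalty by an integer between $0$ and $g_{\max}$. These two results can then be combined to give $\widetilde O(nHg_{\max})$ time. This bound is governed by the longest path and by the single most useful split, and $g_{\max}$ can be of order $d$.

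The main contribution of this paper is an exact algorithm whose running time is near-linear in the *sum* of the penalties. It requires the penalties to be nonnegative integers and *subadditive*, meaning that no split increases the total penalty. The algorithm rests on a new bound on the gap between the true trade-off curve and its envelope. Between any two vertices of the envelope, the gap is controlled by the curvature of the envelope and by the *average* penalty of the nodes that CCP collapses there. The work of closing the gap can therefore be charged to those nodes. Table 1 compares the resulting bound with the earlier ones.

**Table 1.** Time to minimize the training errors for every leaf count. Here $\bar H$ is the average number of nodes visited by an observation.

| Method | General bound | $m=\Theta(d)$, polylogarithmic height |
|---|---|---|
| Sherali et al. (2009) | $O(mn)$ | $O(d^2)$ |
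| General convolution | $\widetilde O(n^{1.8340})$ | $\widetilde O(d^{1.8340})$ |
| Monotone convolution | $\widetilde O(n\sqrt d)$ | $\widetilde O(d^{3/2})$ |
| Chain rounding with near-convex convolution | $\widetilde O(nHg_{\max})$ | $\widetilde O(d\,g_{\max})$ |
| This paper | $\widetilde O(n+d\bar H)$ | $\widetilde O(d)$ |

Unlike the $O(mn)$ bound, ours is not strongly polynomial. The earlier methods can remain preferable when the penalties are large, and also when most of the data follow very long paths.

The algorithm is developed in §2, where Proposition 5 states the main result. Section 3 treats particular objective functions and a general side-constraint, and §4 works through an example. Section 5 proves the equivalence with bounded convolution, and §6 concludes.

## 2. Optimal Constrained Pruning Strategy

We adopt the notation of Sherali et al. (2009). Let $T$ be a tree with node set $\mathcal N=\{0,1,\dots,n\}$ and root $0$, in which every nonterminal node has two children. Its set of terminal nodes is $\widetilde T$, and $m=|\widetilde T|\ge2$. For $h\in\mathcal N$, let

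- $p(h)$ be the set of proper ancestors of $h$;
- $s_I(h)$ be the set of children of $h$;
- $T_h$ be the subtree rooted at $h$; and
- $m_h$ be the number of terminal nodes in $T_h$.

A *pruned tree* is obtained by collapsing some subtrees $T_h$ into their roots. With $z_h=1$ indicating that $h$ is a leaf, the pruned trees are the solutions of

$$z_h+\sum_{u\in p(h)}z_u=1\quad\forall\,h\in\widetilde T,\qquad z\text{ binary}.\tag{1}$$

Given nonnegative integer penalties $f(h)$, we consider, for $k=1,\dots,m$,

$$\mathrm{PP}(k):\quad\text{Minimize}\Big\{\sum_{h\in\mathcal N}f(h)z_h:\ \sum_{h\in\mathcal N}z_h\le k,\ \text{system (1)}\Big\}.$$

**Definition 1.** The *gain* of a nonterminal node $h$ is $g(h)=f(h)-\sum_{u\in s_I(h)}f(u)$. We write $g^-(h)=\max\{0,-g(h)\}$, and we call $f$ *subadditive* if all gains are nonnegative. Let

$$S=n+\sum_{h\in\mathcal N}f(h)+\sum_{h\notin\widetilde T}m_h\,g^-(h).\tag{2}$$

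The last sum vanishes when $f$ is subadditive.

Running times refer to a random-access machine whose word length is logarithmic in the stated time bound. Logarithms in these bounds are taken to be at least one. We use one standard subroutine. The *convolution* of sequences $x$ and $y$ is $(x\star y)_k=\min_{i+j=k}(x_i+y_j)$. If the sequences have length at most $L$ and entries in $\{0,\dots,W\}\cup\{\infty\}$, where $W\ge1$, then

$$x\star y\ \text{ can be computed deterministically in }O(LW\log(LW))\text{ time}.\tag{3}$$

To do so, represent each finite $x_i$ by a monomial of degree $(2W+1)i+x_i$, do the same for $y$, and multiply the two polynomials by the fast Fourier transform.

It is convenient to work with a general rooted forest $X$ whose nodes have integer gains $g(v)$. For a function on nodes, we write $g(C)=\sum_{v\in C}g(v)$, and so on. Any subset $Q\subseteq X$ is viewed as a forest, with the edges that have both ends in $Q$, and $Q_v$ denotes its subtree rooted at $v$.

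**Definition 2.** A set $C\subseteq X$ is *closed* if it contains the parent of each of its members that has a parent in $X$. The *profile* of $X$ is

$$G(k)=\max\{g(C):\ C\text{ closed},\ |C|\le k\},\qquad k=0,1,\dots$$

The *mass* of $X$ is $\Omega(X)=\sum_{v\in X}\omega_X(v)$, where

$$\omega_X(v)=1+\max\{g(C):\ C\text{ closed in }X_v\}+|X_v|\,g^-(v).$$

The empty set is closed, so $\Omega(X)\ge|X|$. If $v\in Q\subseteq X$, then every closed set of $Q_v$ is closed in $X_v$. Hence

$$\omega_Q(v)\le\omega_X(v).\tag{4}$$

Let $\kappa$ be the smallest maximizer of $G$, and let $\widehat G$ be the least concave majorant of $G$ on $[0,\kappa]$. Its *slopes* $\sigma_r=\widehat G(r)-\widehat G(r-1)$ satisfy $\sigma_1\ge\dots\ge\sigma_\kappa>0$. The *breakpoints* are $0$, $\kappa$, and the indices $r$ with $\sigma_r>\sigma_{r+1}$. We have $\widehat G=G$ at every breakpoint.

Our first proposition collects standard facts. Part (i) is the nesting property that underlies CCP.

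**Proposition 1.** (i) *There are closed sets $C_a$, one for each breakpoint $a$, such that $|C_a|=a$, $g(C_a)=G(a)$, and $C_a\subset C_b$ whenever $a<b$.*

(ii) *Let $X$ be the disjoint union of forests $X_1$ and $X_2$, with no edges between them, and let subscripts indicate the corresponding quantities. Then $\kappa=\kappa_1+\kappa_2$, and the slopes of $X$ are obtained by merging those of $X_1$ and $X_2$ in nonincreasing order. Moreover, for $0\le k\le\kappa$,*

$$G(k)=\max\{G_1(i)+G_2(j):\ i+j=k,\ 0\le i\le\kappa_1,\ 0\le j\le\kappa_2\}.\tag{5}$$

*Proof.* See the appendix. □

For breakpoints $a<b$, not necessarily consecutive, put

$$Q=C_b\setminus C_a,\qquad q=b-a,\qquad \mu=\frac{G(b)-G(a)}{q}>0.$$

Let $\ell(k)=G(a)+\mu(k-a)$ be the chord, and let $\varepsilon=\max_{a\le k\le b}\{\widehat G(k)-\ell(k)\}$. By concavity, $\widehat G\ge\ell$ on $[a,b]$ and $\widehat G\le\ell$ on the rest of $[0,\kappa]$. Thus

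$$G(k)\le\widehat G(k)\le\ell(k)+\varepsilon\qquad\text{for }0\le k\le\kappa.\tag{6}$$

The next result is the structural property on which the algorithm depends. Its proof averages over segments of a depth-first traversal, a device familiar from approximation algorithms for the $k$-MST problem (Garg 1996).

**Proposition 2.** *For any breakpoints $a<b$ and any integer $k\in[a,b]$,*

$$\widehat G(k)-G(k)\le6\varepsilon+\frac{4\,\Omega(Q)}{q}.\tag{7}$$

*Proof.* Let $w(v)=g(v)-\mu$, so that $w(Q)=0$. If $C$ is closed in $Q$, then $C_a\cup C$ is closed in $X$, and (6) gives

$$w(C)=g(C_a\cup C)-\ell(a+|C|)\le\varepsilon.\tag{8}$$

For $v\in Q$, let $P(v)$ be its set of proper ancestors in $Q$, and define

$$\pi(v)=\sum_{u\in P(v)}\big(\mu+g^-(u)\big),\qquad\bar\pi=\frac1q\sum_{v\in Q}\pi(v).$$

For each $u\in Q$, the set $Q\setminus Q_u$ is closed in $Q$. By (8), $-w(Q_u)\le\varepsilon$; that is, $\mu|Q_u|\le g(Q_u)+\varepsilon$. Interchanging the order of summation, we obtain

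$$q\bar\pi\le\sum_{u\in Q}|Q_u|\big(\mu+g^-(u)\big)\le q\varepsilon+\Omega(Q).\tag{9}$$

In view of (6) and (9), it suffices to prove that

$$G(k)\ge\ell(k)-\varepsilon-4\bar\pi.\tag{10}$$

Put $t=k-a$ and $\delta=\lfloor2\bar\pi/\mu\rfloor$. If $t\le\delta$, then $G(k)\ge G(a)=\ell(k)-\mu t\ge\ell(k)-2\bar\pi$, and (10) holds.

Otherwise, let $s=t-\delta\in\{1,\dots,q\}$. List $Q$ in preorder, one tree after another. Let $J(v)$ consist of the $s$ consecutive nodes starting at $v$, continuing from the beginning of the list if its end is reached.

We claim that $J(v)\cup P(v)$ is closed in $Q$. The set $P(v)$ is closed, so consider a node $u\in J(v)$ with parent $u'$ in $Q$. If $u$ precedes $v$, then $J(v)$ contains the whole list up to $u$, including $u'$. Suppose that $u$ does not precede $v$. If $u'$ does not precede $v$ either, then $u'\in J(v)$. If $u'$ precedes $v$, then $v\in Q_{u'}$ because subtrees are contiguous in preorder, and so $u'\in P(v)$. This proves the claim.

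Since $w(P(v)\setminus J(v))\ge-\pi(v)$, inequality (8) implies that

$$Z(v)\equiv\varepsilon+\pi(v)-w(J(v))\ge0\qquad\forall\,v\in Q.$$

Each node belongs to exactly $s$ of the sets $J(v)$, so $\sum_v w(J(v))=s\,w(Q)=0$. The average of $Z$ is therefore $\varepsilon+\bar\pi$. At least half of the nodes have $\pi(v)\le2\bar\pi$. Because $Z$ is nonnegative, one of these nodes also has $Z(v)\le2(\varepsilon+\bar\pi)$.

For this node, $\mu|P(v)|\le\pi(v)\le2\bar\pi$. Hence $|P(v)|\le\delta$ and $|J(v)\cup P(v)|\le t$. Furthermore,

$$g(J(v)\cup P(v))\ge\mu s+w(J(v))-\pi(v)=\mu t-\mu\delta+\varepsilon-Z(v)\ge\mu t-\varepsilon-4\bar\pi.$$

Adjoining $C_a$ yields a closed set of at most $k$ nodes that establishes (10). □

We now use (7) to evaluate (5), an operation that we call a *merge*. Restricting attention to pairs that are nearly optimal for the envelopes, and exploiting their near-linearity, follows Bringmann and Cassis (2023). The new feature is that the tolerance is raised only where it is needed, and that Proposition 2 pays for each increase.

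**Proposition 3.** *In the setting of Proposition* 1(ii), *$G$ can be computed from $G_1$ and $G_2$ in $O(\Omega(X)\log^2\Omega(X))$ time.*

*Proof.* Compute $\widehat G_1$ and $\widehat G_2$ by convex hull scans, and merge their slopes to obtain $\widehat G$. This takes $O(|X|)$ time. Since $G$ is constant from $\kappa$ onward, we only need $G(0),\dots,G(\kappa)$, and we may assume that $\kappa\ge1$. Let $i(k)$ and $j(k)$ be the numbers of the first $k$ merged slopes that come from $X_1$ and $X_2$, respectively.

The algorithm runs in rounds with tolerances $\Delta=1,2,4,\dots$. Initially, every index $k\in[0,\kappa]$ is *unsettled*. We shall show that after round $\Delta$, the settled indices are exactly those with $\widehat G(k)-G(k)\le\Delta$, and that $G(k)$ is known at each of them. The algorithm stops when all indices are settled.

*Step 1 (forming blocks).* Start with $a=0$. Let $b$ be the first breakpoint after $a$ such that either $b=\kappa$ or

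$$(b-a)(\sigma_{a+1}-\sigma_{b+1})\ge\Delta/24.\tag{11}$$

Declare $[a,b]$ a *block*, and repeat from $b$ until $\kappa$ is reached. This takes $O(|X|)$ time.

Every block has $\varepsilon\le\Delta/24$. Indeed, if $\varepsilon>0$, then $\widehat G-\ell$ is maximized at a breakpoint $e$ with $a<e<b$, and so $\sigma_{e+1}\le\mu$. Since $e$ failed test (11),

$$\varepsilon=\sum_{r=a+1}^{e}(\sigma_r-\mu)\le(e-a)(\sigma_{a+1}-\sigma_{e+1})<\Delta/24.$$

We *process* a block, by Steps 2 and 3, only if it contains an unsettled index.

*Step 2 (restricting the indices).* Call a pair $(i,j)$ in (5) *relevant* if $k=i+j\in[a,b]$ and $G_1(i)+G_2(j)\ge\widehat G(k)-\Delta$. For such a pair, let $t=|i-i(k)|=|j-j(k)|$. The number $\widehat G_1(i)+\widehat G_2(j)$ is a sum of $k$ merged slopes, obtained from the first $k$ by exchanging $t$ of them for later ones. Hence $t\le\min\{k,\kappa-k\}$, and

$$\Delta\ge\widehat G(k)-\widehat G_1(i)-\widehat G_2(j)\ge\sum_{r=1}^{t}(\sigma_{k+1-r}-\sigma_{k+r}).\tag{12}$$

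If $b=\kappa$, then $t\le\kappa-k\le q$. Otherwise, (11) holds. Every term of the sum in (12) is nonnegative. For $r>q$, we have $k+1-r\le a$ and $k+r\ge b+1$, so the corresponding term is at least $\Delta/(24q)$. In either case, $t\le25q$. All relevant pairs therefore belong to $I_1\times I_2$, where

$$I_1=\{i\in[0,\kappa_1]:|i-i(a)|\le26q\},\qquad I_2=\{j\in[0,\kappa_2]:|j-j(a)|\le26q\}.$$

*Step 3 (restricting the values).* Let $M_1=\max_{i\in I_1}\{G_1(i)-\mu i\}$ and $M_2=\max_{j\in I_2}\{G_2(j)-\mu j\}$. For $i\in I_1$ and $j\in I_2$, define the nonnegative integers

$$x_i=\big\lfloor2\big(M_1-G_1(i)+\mu i\big)\big\rfloor,\qquad y_j=\big\lfloor2\big(M_2-G_2(j)+\mu j\big)\big\rfloor.\tag{13}$$

By (5) and (6), $M_1+M_2\le\ell(0)+\varepsilon$. A relevant pair satisfies $G_1(i)+G_2(j)-\mu k\ge\ell(0)-\Delta$, because $\widehat G\ge\ell$ on the block. It therefore has $x_i+y_j\le2(\varepsilon+\Delta)\le4\Delta$. Replace every entry exceeding $4\Delta$ by $\infty$, which retains all relevant pairs, and compute $x\star y$ by (3).

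The rounding in (13) loses no information. For any retained pair with $i+j=k$, the two floors discard less than $2$ in total, so that

$$0\le M_1+M_2+\mu k-\tfrac12(x_i+y_j)-\big(G_1(i)+G_2(j)\big)<1.$$

Since $G_1(i)+G_2(j)$ is an integer, its largest value over the retained pairs with sum $k$ is

$$\big\lfloor M_1+M_2+\mu k-\tfrac12(x\star y)_k\big\rfloor,\tag{14}$$

read as $-\infty$ if there is no such pair. We settle $k\in[a,b]$, with this value, if (14) is at least $\widehat G(k)-\Delta$.

The value (14) never exceeds $G(k)$. If $\widehat G(k)-G(k)\le\Delta$, then an optimal pair is relevant, and (14) equals $G(k)$. This proves the assertion about the settled indices.

*Running time.* We claim that every processed block satisfies

$$q\Delta\le16\,\Omega(Q).\tag{15}$$

For $\Delta=1$, this follows from $\Omega(Q)\ge q$. For $\Delta\ge2$, the block contains an index left unsettled by the previous round. Proposition 2 then gives

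$$\Delta/2<6\varepsilon+4\,\Omega(Q)/q\le\Delta/4+4\,\Omega(Q)/q,$$

which proves (15). The sets $Q$ for the blocks of one round are disjoint. By (4), the blocks processed in that round therefore satisfy

$$\sum q\le|X|,\qquad\sum q\Delta\le16\,\Omega(X).\tag{16}$$

Each processed block requires $O(q)$ operations and one convolution with $L=O(q)$ and $W=4\Delta$. All numbers involved are rationals of $O(\log\Omega(X))$ bits. By (3) and (16), a round takes $O(\Omega(X)\log\Omega(X))$ time. Finally, (16) shows that no unsettled index can exist at the start of a round with $\Delta>16\,\Omega(X)$. Thus there are $O(\log\Omega(X))$ rounds. □

To assemble a whole forest from merges, we use the heavy-path recursion of Backurs et al. (2017) and Cygan et al. (2019). We describe it because Proposition 3 needs each merge to involve actual subforests of $X$.

**Proposition 4.** *The profile of a rooted forest $X$ with integer gains can be computed deterministically in $O(\Omega(X)\log^4\Omega(X))$ time. A closed set attaining any specified $G(k)$ can then be found in $O(|X|\log^2|X|)$ time.*

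*Proof.* Compute the profile of each tree of the forest as described below. Then combine these profiles by merges arranged in a balanced binary pattern.

For a single tree, form a path $v_1,\dots,v_r$ from its root to a leaf by always moving to a child with a largest subtree. Let $U_i$ be the forest consisting of the subtrees rooted at the children of $v_i$ that are not on the path. Compute the profiles of the forests $U_i$ recursively. Each of their trees has at most half as many nodes as the current tree, so the recursion has $O(\log|X|)$ levels.

Put $U[i,j]=U_i\cup\dots\cup U_j$ and $Y[i,j]=U[i,j]\cup\{v_i,\dots,v_j\}$. For $k\ge1$,

$$G_{Y[i,i]}(k)=\max\{0,\ g(v_i)+G_{U_i}(k-1)\}.$$

For $i<j$, let $e=\lfloor(i+j)/2\rfloor$. One merge gives the profile of $U[i,j]$ from those of $U[i,e]$ and $U[e+1,j]$. A second merge gives the profile of $F=U[i,e]\cup Y[e+1,j]$, whose two parts have no edge between them. A closed set of $Y[i,j]$ either lies in $Y[i,e]$, or consists of $v_i,\dots,v_e$ together with a closed set of $F$. Consequently,

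$$G_{Y[i,j]}(k)=\max\Big\{G_{Y[i,e]}(k),\ \sum_{t=i}^{e}g(v_t)+G_F\big(k-(e-i+1)\big)\Big\},$$

where the second alternative is omitted if its argument is negative. Repeated halving of $[1,r]$ yields the profile of the tree $Y[1,r]$.

A node takes part in $O(\log|X|)$ merges at each level of the recursion, and hence in $O(\log^2|X|)$ merges altogether. By (4), the masses of all merged forests sum to $O(\Omega(X)\log^2|X|)$. The remaining work is linear in the sizes of the profiles. Proposition 3 now gives the time bound.

To recover a closed set, store all profiles and trace the recurrences backward. Each merge is visited at most once, and a maximizing pair for the one required index is found by a linear scan. □

**Proposition 5 (main result).** *Let $f$ be a nonnegative integer penalty function on $T$.*

(i) *The optimal values of* $\mathrm{PP}(k)$ *for all $k=1,\dots,m$ can be computed deterministically in $O(S\log^4S)$ total time, with $S$ as in* (2).

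(ii) *The same holds for the constraints $\sum_hz_h=k$ and $\sum_hz_h\ge k$, with $S$ replaced by $S'=n+\sum_hf(h)+V\sum_hm_h$, where $V=\max_{h\notin\widetilde T}g^-(h)$.*

*In particular, if $f$ is subadditive, then all three versions are solved in $O(S\log^4S)$ time with $S=n+\sum_hf(h)$. In every case, an optimal tree for any specified $k$ can be recovered in a further $O(n\log^2n)$ time.*

*Proof.* Let $X$ consist of the nonterminal nodes of $T$. A pruned tree corresponds to the closed set $C\subseteq X$ of nodes that it splits. It has $|C|+1$ leaves and, by telescoping, total penalty $f(0)-g(C)$. Thus $\mathrm{PP}(k)$ has optimal value $f(0)-G(k-1)$.

The same identity applied to $T_h$, together with $f\ge0$, shows that $g(C)\le f(h)$ for every closed set $C$ of $X_h$. Hence $\omega_X(h)\le1+f(h)+m_hg^-(h)$, and $\Omega(X)\le S$. Part (i) follows from Proposition 4.

For (ii), put $f'(h)=f(h)+V(m_h-1)$. This raises every gain by $V$, so $f'$ is subadditive. It also adds the same amount, $V(m-k)$, to the penalty of every pruned tree with $k$ leaves. When gains are nonnegative, a closed set can be enlarged one node at a time without decreasing its gain. Therefore $\mathrm{PP}(k)$ for $f'$ has an optimal solution with exactly $k$ leaves, and part (i) applied to $f'$ solves the equality version. Taking suffix minima over $k$ of the resulting values for $f$ solves the remaining version. □

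**Remark 1.** For subadditive $f$, the number $S$ is, up to a constant factor, the length of the input when the penalties are written in unary. Proposition 5 is near-linear in that length. It also includes the $\widetilde O(nHg_{\max})$ bound mentioned in §1, because $\Omega(X)\le n(1+Hg_{\max})$. The difference is that a large gain or a long path is charged only to the nodes whose penalties it affects.

## 3. Alternative Objective Functions and Side-Constraints

### 3.1. Objective Functions

Suppose that $T$ is a classification tree, with any number of classes, for a training set of $d$ observations. Let $D_h$ be the set of observations that reach node $h$, and let $f(h)$ count those outside a most frequent class of $D_h$. This function is subadditive, because both children of $h$ could retain the label of $h$. Let $\bar H=\frac1d\sum_h|D_h|$ be the average number of nodes visited by an observation. Since $f(h)\le|D_h|$ and $\bar H\le n+1$, Proposition 5 has the following consequence.

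**Corollary 1.** *The least number of training errors can be computed for every number of leaves in $O\big((n+d\bar H)\log^4(n+d)\big)$ total time.*

No distributional assumption is involved, and individual paths may be arbitrarily long. When $m=\Theta(d)$, this improves polynomially on $d^{3/2}$ whenever $\bar H\le d^{1/2-\eta}$ for a fixed $\eta>0$.

In the tree sparsity problem, the gains are given directly as nonnegative node weights. For integer weights,

$$\Omega(X)=|X|+\sum_{v\in X}g(v)\big(1+\operatorname{depth}(v)\big).$$

Bateni et al. (2018) asked whether tree sparsity with small integer weights can be solved in almost linear time. Proposition 4 gives an affirmative answer when the weights and the average node depth are polylogarithmic. It does not settle the question for arbitrary depth.

Errors measured on a separate test sample need not be subadditive, and the additional terms in $S$ and $S'$ can then be large. For the equality constraint, there is a simple obstacle to removing the additional term. Given a binary string, take a path of nodes with penalty zero. Attach to its $i$th node a terminal child whose penalty is the $i$th bit, and end the path with a terminal node of penalty zero. Join two such trees under a root of penalty zero. The optimal value with exactly $k+2$ leaves is then the $k$th entry of the convolution of the two sequences of prefix sums. A bound of $\widetilde O(n+\sum_hf(h))$ for all nonnegative integer $f$ would compute such convolutions in near-linear time. The bound of Chi et al. (2022) for them is $\widetilde O(n^{3/2})$.

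### 3.2. Additional Side-Constraints

Now replace the leaf constraint by a general inequality

$$\sum_{h\in\mathcal N}\alpha_hz_h\le\beta,\tag{17}$$

whose coefficients are integers of either sign, each occupying $O(1)$ machine words. For nonterminal $h$, let $c(h)=\sum_{u\in s_I(h)}\alpha_u-\alpha_h$, and put

$$S_\alpha=n+\sum_{h\notin\widetilde T}\max\{0,c(h)\}\,\big(1+f(h)\big).$$

**Proposition 6.** *Let $f$ be nonnegative, integer, and subadditive. The minimum of $\sum_hf(h)z_h$ subject to* (1) *and* (17) *can be computed, as a function of the integer $\beta$, in $O(S_\alpha\log^4S_\alpha)$ time.*

*Proof.* A pruned tree with split set $C$ has $\sum_h\alpha_hz_h=\alpha_0+c(C)$. We must therefore maximize $g(C)$ over the closed sets of cost $c(C)\le\beta-\alpha_0$.

Visit the nonterminal nodes from the bottom up. If the current cost of a nonroot node is nonpositive, contract it into its parent, adding its cost and gain to those of the parent. This preserves the optimal value, because including that node whenever its parent is included neither raises the cost nor lowers the gain. If the root ends with nonpositive cost $c_0$ and gain $g_0$, include it for the same reason and delete it from the forest. Otherwise, put $c_0=g_0=0$.

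Only nonpositive amounts have been added to costs. Hence each surviving node $h$ has a cost $c'(h)$ with $1\le c'(h)\le c(h)$. The total gain of its subtree is unchanged and is at most $f(h)$.

Replace $h$ by a path of $c'(h)$ nodes. The last node of the path receives the current gain and the children of $h$, and the others have gain zero. Discarding incomplete paths from a closed set loses no gain. So, if $G$ is the profile of the resulting forest, the required value is

$$f(0)-g_0-G(\beta-\alpha_0-c_0),$$

and the problem is infeasible exactly when the argument of $G$ is negative. Each node on the path for $h$ contributes at most $1+f(h)$ to the mass. The mass is thus at most $S_\alpha$, and Proposition 4 applies. □

For example, the experiments of Sherali et al. (2009) use side-constraints with coefficients in $\{0,1,2,3\}$. For one such constraint, $c(h)\le6$, and the time is again $O(S\log^4S)$. They also propose bounding the average depth of the leaves. For a nonnegative integer bound $B$, this corresponds to $\alpha_h=\operatorname{depth}(h)-B$ and $\beta=0$. In a tree of height $H$, we then have $c(h)\le H+1$, and the time is $\widetilde O(HS)$.

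## 4. Illustrative Example

Consider the tree of Li et al. (2001) that is used in §4 of Sherali et al. (2009). Its root has penalty $38$ and gain $9$. The other nonterminal nodes form two paths. The path $X_1$ has nodes $1,3,8$ with gains $6,3,1$, and the path $X_2$ has nodes $2,5,9$ with gains $1,2,4$. We illustrate the merge of their profiles,

$$G_1=(0,6,9,10),\qquad G_2=(0,1,3,7).$$

The merged slopes are $6,3,\frac73,\frac73,\frac73,1$, so that $\widehat G=(0,6,9,\frac{34}3,\frac{41}3,16,17)$. For $\Delta=1$, the blocks are $[0,1]$, $[1,2]$, $[2,5]$, and $[5,6]$.

In the block $[2,5]$, we have $\mu=\frac73$, $M_1=\frac{13}3$, and $M_2=0$. After entries exceeding $4$ are discarded, (13) gives

$$x=(\infty,1,0,2),\qquad y=(0,2,3,0).$$

Thus $(x\star y)_3=2$ and $(x\star y)_4=1$, and (14) yields the values $10$ and $13$. The index $4$ is settled because $13\ge\frac{41}3-1$. The index $3$ is not, because $10<\frac{34}3-1$. Only this block is processed for $\Delta=2$, which confirms that $G(3)=10$.

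Hence $G=(0,6,9,10,13,16,17)$. The optimal penalty with $k+2$ leaves is $38-9-G(k)$, which gives $29,23,20,19,16,13,12$ for two through eight leaves. The value $19$ for five leaves, a case that CCP skips, agrees with the published value. The pairs $(i,j)=(2,1)$ and $(3,0)$ give its two optimal trees.

## 5. Equivalence with Bounded Convolution

The linear dependence on $S$ comes from the linear dependence on $W$ in (3). We now show that the two can only be improved together. Backurs et al. (2017) and Bateni et al. (2018) gave earlier reductions from convolution to tree sparsity. Here we need a reduction that keeps the sum of the penalties small, so both the depth and the gains must be controlled.

**Proposition 7.** *For each fixed $\theta\in[0,1]$, the following statements are equivalent.*

(a) *Sequences of length $L$ with entries in $\{0,\dots,W\}$, where $W\ge1$, can be convolved in $\widetilde O(LW^\theta)$ time.*

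(b) *For every tree and every nonnegative, integer, subadditive $f$, the optimal values of all problems* $\mathrm{PP}(k)$ *can be computed in $\widetilde O(n^{1-\theta}S^\theta)$ time.*

(c) *Statement* (b) *holds for trees of height $O(\log^2n)$.*

*The suppressed factors are polylogarithmic in $LW$ in* (a), *and in $S$ in* (b) *and* (c).

*Proof.* An infinite entry can be represented by $2W+1$, so allowing such entries does not affect (a).

Suppose that (a) holds, and use it in place of (3). By (16) and the proof of Proposition 4, the blocks processed in all rounds of all merges satisfy $\sum q=\widetilde O(n)$ and $\sum q\Delta=\widetilde O(S)$. Hölder's inequality gives

$$\sum q\Delta^\theta\le\Big(\sum q\Big)^{1-\theta}\Big(\sum q\Delta\Big)^\theta=\widetilde O(n^{1-\theta}S^\theta).$$

All other work takes $\widetilde O(n)$ time. This proves (b), which implies (c).

Suppose that (c) holds, and let $x$ and $y$ be indexed by $0,\dots,L-1$. After padding with infinite entries and representing them as above, we may assume that $L=2^r$ with $r\ge1$. This changes $L$ and $W$ by constant factors. Set

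$$R=2W+1,\qquad R'=(2r+3)R,\qquad M=3R'.$$

We construct a tree with node costs. A *module* of size $s$ and charge $\rho$ is a binary tree with $s$ nodes and height at most $\log_2s$. Starting from zero costs, each of its edges adds $M$ to the cost of the parent and $-M$ to the cost of the child. The root receives a further cost $\rho$. A nonempty closed subset of the module then costs $\rho$ plus $M$ times the number of module edges leaving the subset. In particular, the full module costs $\rho$, and any other nonempty closed subset costs at least $\rho+M$.

For the sequence $x$, create an *ordinary* module of charge $R$ for each binary string $u$ of length $t\le r$. Its size is $4+4\cdot2^{r-t}$ if $u$ ends in $1$, and is $4$ otherwise.

- If $t<r$, make the roots of modules $u0$ and $u1$ the children of one leaf of module $u$.
- If $t=r$ and $u$ is the binary expansion of $i$, attach to one leaf of module $u$ a *token*. This is a module of size $1$ and charge $R'+x_i$.

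The $r+1$ ordinary modules above token $i$ have $4(r+1+i)$ nodes in total. Build the same structure for $y$, but with tokens of size $2$ and charges $R'+y_j$. Join the two structures under a new root of cost zero.

We claim that, for $0\le k\le2L-2$, the least cost of a closed set with exactly $4(2r+3+k)$ nodes is

$$(2r+2)R+2R'+(x\star y)_k.\tag{18}$$

For any $i+j=k$, take the new root, token $i$ of $x$, token $j$ of $y$, and all ordinary modules above these tokens. This set has the required size. The best such set has cost (18), which is less than $3R'=M$.

Every module makes a nonnegative contribution to the cost of a closed set. An optimal set therefore contains no incomplete module and at most two tokens. It contains the new root, so its token sizes sum to $3$ modulo $4$. Hence it has exactly one token from each sequence, say $i$ and $j$, together with the $2r+2$ ordinary modules above them. Any further ordinary module would add $R>2W$ and make the cost exceed (18). Counting nodes now gives $i+j=k$, and the claim follows.

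All node costs lie in $[-M,3M]$. Give each node a gain equal to $3M$ minus its cost, so that the gains lie in $[0,4M]$. Attach terminal children until each of these nodes has two children. Let $f(h)$ be the total gain of the nonterminal nodes in $T_h$. This is a nonnegative, integer, subadditive penalty function with the prescribed gains.

Since the gains are nonnegative, $G(4(2r+3+k))$ is attained by a set of exactly that size. It therefore equals $12M(2r+3+k)$ minus (18), and the optimal pruning values determine $x\star y$.

Each of the $r+1$ levels of ordinary modules has $O(L)$ nodes. The tree thus has $L\le n=O(L\log L)$ and height $O(\log^2L)$. Its gains are $O(W\log L)$, and each is counted in $O(\log^2L)$ penalties, so $S=\widetilde O(LW)$. The construction takes $O(n)$ time, and (c) yields $x\star y$ in $\widetilde O(L^{1-\theta}(LW)^\theta)=\widetilde O(LW^\theta)$ time. □

By (3), all three statements hold for $\theta=1$. We make no claim that this is the least possible value.

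## 6. Summary and Conclusions

For nonnegative, integer, subadditive penalties, the exact trade-off between penalty and number of leaves can be computed deterministically in time near-linear in the size of the tree plus the sum of the penalties. For training errors, this is within polylogarithmic factors of reading the tree and passing the data through it once. The key is Proposition 2, which bounds the duality gap by a local curvature and an average over the nodes involved. The method extends, at an explicit additional cost, to nonnegative integer penalties that are not subadditive. For subadditive integer penalties it also handles one general integer inequality, and its dependence on the sum of the penalties is tied exactly to the complexity of bounded convolution.

Two questions remain for future research. One is whether Proposition 2 has an analogue for several simultaneous side-constraints. The other is whether the additional term in (2) can be reduced when errors are measured on a test sample.

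## Appendix. Proof of Proposition 1

For $\lambda>0$, let $\varphi(\lambda)$ be the maximum of $g(C)-\lambda|C|$ over the closed sets $C$. Every closed set has $g(C)\le G(|C|)$, and $G(k)$ is attained by a set of at most $k$ nodes. Therefore

$$\varphi(\lambda)=\max_{k\ge0}\{G(k)-\lambda k\}=\max_{0\le k\le\kappa}\{\widehat G(k)-\lambda k\}=\sum_{r=1}^{\kappa}\max\{0,\sigma_r-\lambda\}.\tag{19}$$

(i) For each breakpoint $a$, choose $\lambda_a$ with $\sigma_a>\lambda_a>\sigma_{a+1}$, where $\sigma_0=\infty$ and $\sigma_{\kappa+1}=0$. Then $a$ is the unique maximizer of $G(k)-\lambda_ak$. Any closed set $C_a$ attaining $\varphi(\lambda_a)$ thus has $|C_a|=a$ and $g(C_a)=G(a)$.

Let $a<b$, so that $\lambda_a>\lambda_b$, and put $A=C_a\setminus C_b$. The sets $C_a\cap C_b$ and $C_a\cup C_b$ are closed. Comparing the first with $C_a$ gives $g(A)\ge\lambda_a|A|$. Comparing the second with $C_b$ gives $g(A)\le\lambda_b|A|$. Hence $A$ is empty.

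(ii) The closed sets of $X$ are the unions of a closed set of $X_1$ and a closed set of $X_2$, so $\varphi=\varphi_1+\varphi_2$. By (19), the multiplicity of any positive number among the slopes equals the jump in the derivative of $\varphi$ at that number. This proves the assertions about the slopes and $\kappa$.

The right-hand side of (5) is clearly at most $G(k)$. Conversely, let $C$ attain $G(k)$, and set $i=\min\{|C\cap X_1|,\kappa_1\}$ and $j=\min\{|C\cap X_2|,\kappa_2\}$. Then $G_1(i)+G_2(j)\ge g(C)$ and $i+j\le k\le\kappa_1+\kappa_2$. Increase $i$ and $j$ within their ranges until their sum is $k$. Since profiles are nondecreasing, this proves (5). □
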